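\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cost}[1]{\|#1\|_{h_{p,q}}}
\DeclareMathOperator{\support}{support}
\DeclareMathOperator{\dist}{dist}
\title{A short proof of the equivalence between the logarithmic alternative model and $l_0$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In sparse recovery, the number of non-zero entries of a vector is often replaced by the cost $\sum_i\log(1+|x_i|^q/p)$. A theorem of Wang, Zhou, Wang and Ren states that, for $0<q\leq1$ and small $p>0$, every minimizer of this cost subject to $Ax=b$ is a sparsest solution. Earlier proofs of such results first locate the minimizers among basic solutions or extreme points. We show that this step can be left out: it is enough to choose one arbitrary solution with each support. The proof uses no rank argument, no bound on the minimizers and no theory of polyhedra. It also covers the noisy models, and its one lemma leads to an explicit threshold for $p$.
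\end{abstract}
\textbf{keywords:} sparse recovery, logarithmic penalty, $l_0$-minimization

\section{Introduction}
Given $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$, sparse recovery asks for a solution of $Ax=b$ with as few non-zero entries as possible. This is $l_0$-minimization,
\begin{equation}\label{l0}
\min_{x\in\mathbb{R}^n}\|x\|_0\quad s.t.\quad Ax=b.
\end{equation}
The problem is NP-hard \cite{N}, and is usually attacked either by greedy algorithms or through an alternative model with a continuous cost. Wang, Zhou, Wang and Ren \cite{W} study $l_{h_{p,q}}$-minimization,
\begin{equation}\label{lh}
\min_{x\in\mathbb{R}^n}\cost{x}=\sum_{i=1}^nh_{p,q}(x_i)\quad s.t.\quad Ax=b,
\end{equation}
where $h_{p,q}(s)=\log(1+|s|^q/p)$, $p>0$ and $0<q\leq1$. Their main equivalence result \cite[Theorem 1]{W} says that, with no condition on $A$, the solutions of (\ref{lh}) solve (\ref{l0}) once $p$ is small enough.

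\subsection{Alternative models and earlier proofs}
The method behind such theorems goes back at least to Mangasarian \cite{M}. Rinaldi, Schoen and Sciandrone \cite{RSS} applied it to a class of costs that includes the logarithm with $q=1$. It is applied to $l_p$-minimization in \cite{FM,PYL,YCX,NN} and to the fraction function in \cite{LZCP}. It has three steps:
\begin{enumerate}
\item[(1)] use concavity to place the minimizers at basic solutions, or at extreme points of auxiliary polyhedra;
\item[(2)] show, or quote, that there are finitely many such points;
\item[(3)] compare their costs as the parameter tends to its limit.
\end{enumerate}
Step (3) is stated on its own in \cite[Theorem 1(iii)]{LT}, with a finite set of candidates as a hypothesis.

The proof in \cite{W} follows this plan through five lemmas, a lifting to $\mathbb{R}^{2n}$, the decomposition of a polyhedron and identities for power sums. The shortest versions we know are those of Li, Zhang, Cui and Peng \cite[Lemma 3, Theorem 2]{LZCP} and of Yang, Chen and Xiang \cite[Lemma 2.2, Proposition 2.1, Theorem 2.2]{YCX}. Both adapt to (\ref{lh}). The first rests on the linear independence of the columns used by a minimizer. The second cuts the feasible set into orthants and quotes the finiteness of the set of extreme points of a polyhedron.

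\subsection{The main contribution of this paper}
The contribution consists of the following.

\romannumeral1. We prove \cite[Theorem 1]{W} without finding out where the minimizers lie. We pick any one solution with each support that is too large. For small $p$ these representatives cost too much, and any other solution with one of these supports can be improved along the line joining it to its representative.

\romannumeral2. The same argument covers the noisy models of \cite{W}, still without extreme points.

\romannumeral3. We give a formula for an admissible $p^*(A,b,q)$, as asked for in the conclusion of \cite{W}.

The two properties of the cost that we use, collected in Lemma \ref{lem}, are not new. The first is the usual limit in step (3). The second is the usual perturbation behind step (1), as in \cite[Lemma 1]{W} and \cite[Theorem 2.1(ii)]{YCX}. What we have not seen elsewhere is the use of arbitrary representatives. Compared with \cite{LZCP,YCX}, which are already short, it removes the structural description in step (1) and replaces step (2) by the fact that a finite set has finitely many subsets. No proof below relies on a cited result.

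Section 2 proves the equivalence, first without noise and then with it. Section 3, which is not needed for Section 2, treats the constant.

\subsection{Some symbols}
We write $[n]=\{1,\dots,n\}$, $\support(x)=\{i:x_i\neq0\}$ and $\|x\|_0=|\support(x)|$. The $i$-th column of $A$ is $A_i$, and $\mathbf 1_k$ is the all-one vector in $\mathbb{R}^k$. A vector is \emph{feasible} if it satisfies the constraints of the model under discussion. A feasible vector is \emph{sparsest} if it has the least $\|x\|_0$, and is a \emph{minimizer} if it has the least cost $\cost{x}$.

We assume that the feasible set is non-empty, since otherwise there is nothing to prove. Minimizers then exist, because the feasible set is closed and the cost is continuous and tends to infinity with $\|x\|_2$.

\section{The equivalence between $l_{h_{p,q}}$-minimization and $l_0$-minimization}
We begin with two properties of the cost. Neither involves $A$ or $b$.

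\begin{lemma}\label{lem}
Let $0<q\leq1$ and $x,y,z\in\mathbb{R}^n$.
\begin{enumerate}
\item[(a)] If $\|y\|_0>\|z\|_0$, then $\cost{y}>\cost{z}$ for all sufficiently small $p>0$.
\item[(b)] If $p>0$, $y\neq x$ and $\support(y)\subseteq\support(x)$, then $t\mapsto\cost{x+t(y-x)}$ does not have a local minimum at $t=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\exp\cost{y}=\prod_i(1+|y_i|^q/p)$ is a polynomial in $1/p$ of degree $\|y\|_0$ with positive leading coefficient, and likewise for $z$.

(b) The even function $h_{p,q}$ is strictly concave on each side of $0$, because $h_{p,q}'(s)=q/(ps^{1-q}+s)$ is strictly decreasing for $s>0$. At least one coordinate of $x+t(y-x)$ moves with $t$, and every coordinate that moves is non-zero at $t=0$. So the cost is strictly concave in $t$ on an open interval around $0$, and has no local minimum there.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{W}}]\label{main}
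Let $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $0<q\leq1$. There is $p^*=p^*(A,b,q)>0$ such that, for $0<p<p^*$, every solution of (\ref{lh}) is a solution of (\ref{l0}).
\end{theorem}
\begin{proof}
Fix a sparsest feasible vector $z$. For each set $S\subseteq[n]$ with $|S|>\|z\|_0$ that is the support of a feasible vector, fix any one such vector $y^S$. There are finitely many $S$, so Lemma \ref{lem}(a) gives $p^*>0$ such that every $y^S$ costs more than $z$ when $0<p<p^*$.

For such $p$, let $x$ be feasible but not sparsest, and let $S$ be its support. If $x=y^S$, then $z$ is cheaper than $x$. If $x\neq y^S$, then the line through $x$ and $y^S$ is feasible, and by Lemma \ref{lem}(b) it contains a point cheaper than $x$. In neither case is $x$ a minimizer.
\end{proof}

\begin{remark}
The proof in \cite{W} also concludes that a single vector is a minimizer for all small $p$. To recover this, choose a representative of every feasible support. By Lemma \ref{lem}(b), a minimizer equals the representative of its support, so the minimizers are exactly the cheapest representatives. The difference of two of the polynomials in the proof of Lemma \ref{lem}(a) is either identically zero or of constant sign for small $p$. Hence the whole set of minimizers is the same for all sufficiently small $p$.
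\end{remark}

\subsection{The models with noise}
For noisy data, \cite[Corollary 1]{W} replaces $Ax=b$ by $\|Ax-b\|_1\leq\varepsilon$ or $\|Ax-b\|_\infty\leq\varepsilon$. For source location, \cite[Theorem 8]{W} adds $\|x\|_\infty\leq\eta$ to the latter. Each of these constraints is a finite system of linear inequalities. For instance, the first says that $\sigma^T(Ax-b)\leq\varepsilon$ for all $\sigma\in\{-1,1\}^m$. The next statement therefore contains all three cases.

\begin{corollary}\label{poly}
Theorem \ref{main} remains true if $Ax=b$ is replaced in (\ref{l0}) and (\ref{lh}) by any finite system $Cx\leq c$, with $p^*$ depending on $C$, $c$ and $q$.
\end{corollary}
\begin{proof}
Define the \emph{type} of a feasible vector to be its support together with the set of inequalities that are tight at it. There are finitely many types. If $x$ and $y$ have the same type, then $x+t(y-x)$ is feasible for small $|t|$, since the tight inequalities stay tight and the strict ones stay strict. Lemma \ref{lem}(b) supplies cheaper points with arbitrarily small $|t|$. So the proof of Theorem \ref{main} applies with one representative for each type whose support has more than $\|z\|_0$ elements.
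\end{proof}

A perturbation that respects the tight inequalities is also used in \cite{NN}. The following example shows that the noise cannot be measured in an arbitrary norm.

\begin{example}
Take $q=1$ and, in $\mathbb{R}^3$, the constraint $\|(x_1-2,\,x_2-1)\|_2\leq1$. The only sparsest feasible vector is $(2,0,0)$. Along the feasible curve $(2-\sin\theta,\,1-\cos\theta,\,0)$, the cost has derivative $-1/(p+2)$ at $\theta=0$. So $(2,0,0)$ is not a minimizer for any $p$.
\end{example}

\section{An explicit expression for $p^*(A,b,q)$}
We return to the constraint $Ax=b$. If $b=0$, then $0$ is the only minimizer for every $p$, so let $b\neq0$. For $T\subseteq[n]$, let $V_T$ be the span of the columns $A_i$ with $i\in T$, where $V_\emptyset=\{0\}$. Using the Euclidean distance, put
\begin{equation}
\delta=\frac{\min\{\dist(b,V_T):T\subseteq[n],\ b\notin V_T\}}{\max_i\|A_i\|_2}>0.
\end{equation}
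As in \cite{PYL,LZCP}, we obtain a threshold from a lower bound on the non-zero entries of a minimizer.

\begin{proposition}\label{const}
Let $z$ be a sparsest feasible vector, $k=\|z\|_0$ and $R=\|z\|_\infty$. Then Theorem \ref{main} holds with
\begin{equation}\label{pstar}
p^*=\left(\frac{\delta^{k+1}}{R^k}\right)^q.
\end{equation}
\end{proposition}
\begin{proof}
Let $x$ be either $z$ or a minimizer. Let $i\in\support(x)$ and $T=\support(x)\setminus\{i\}$. No feasible vector is supported inside $T$. For $z$ this follows from sparsity, and for a minimizer from Lemma \ref{lem}(b). Thus $b\notin V_T$, and
\[
|x_i|\,\|A_i\|_2=\Big\|b-\sum_{j\in T}x_jA_j\Big\|_2\geq\dist(b,V_T)
\]
gives $|x_i|\geq\delta$. In particular $R\geq\delta$.

If a minimizer $x$ has more than $k$ non-zero entries, then $\cost{x}\leq\cost{z}$ yields
\[
\Big(1+\frac{\delta^q}{p}\Big)^{k+1}\leq\Big(1+\frac{R^q}{p}\Big)^k\leq\Big(\frac R\delta\Big)^{qk}\Big(1+\frac{\delta^q}{p}\Big)^k.
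\]
Hence $\delta^q/p<(R/\delta)^{qk}$, that is, $p>p^*$.
\end{proof}

The exponent of $\delta$ in (\ref{pstar}) cannot be lowered.

\begin{example}
Fix $k\geq1$ and a system $Bx=b$ whose solution set is the line $\{((1-t)\mathbf 1_k,\,t\mathbf 1_{k+1}):t\in\mathbb{R}\}$. No column of $B$ is zero, since this line is not parallel to a coordinate axis. Let $A$ be $B$ with its last $k+1$ columns divided by $\tau>0$. The solutions of $Ax=b$ are $((1-t)\mathbf 1_k,\,t\tau\mathbf 1_{k+1})$. The only sparsest one is $z=(\mathbf 1_k,0)$, so $R=1$. The spaces $V_T$ do not depend on $\tau$, so $\delta$ is a fixed positive multiple of $\tau$ for small $\tau$.

Take $p=(2\tau^q)^{k+1}$, with $\tau$ so small that $p\leq\tau^q$. Then
\[
(1+\tau^q/p)^{k+1}\leq(2\tau^q/p)^{k+1}=p^{-k}<(1+1/p)^k,
\]
so $(0,\tau\mathbf 1_{k+1})$ is cheaper than $z$. The equivalence thus fails at a multiple of (\ref{pstar}) by a factor independent of $\tau$.
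\end{example}

\section{Conclusion}
The equivalence between the logarithmic model and $l_0$-minimization follows from a comparison of degrees, strict concavity along a line, and the choice of one feasible vector for each support. Recording the tight inequalities along with the support extends the proof to the noisy models. The threshold (\ref{pstar}) is explicit, but it involves a sparsest solution and all subsets of the columns, so we do not claim that it can be computed efficiently.

\end{document}
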